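# Symmetric Splits, Generalizing Kernels: Recursive Feature Machines on Modular Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the symmetry of its training set decide whether a feature-learning kernel generalizes? Experiments by Tomàs, Mallinar and Belkin suggest that it does: on modular addition, a recursive feature machine (RFM) appears to generalize exactly when no nontrivial symmetry of the task preserves the split. We prove that both directions of this rule fail. First, we give asymmetric splits that contain all but $p$ of the $p^2$ pairs and on which RFM never classifies a held-out pair correctly. Second, we hold out the pairs whose difference is an $r$-th power, a symmetric set of constant density. For a large fixed prime $r$ and most primes $p\equiv1\pmod r$, quadratic-kernel RFM stays at trivial held-out loss for $\Theta(\log p)$ iterations and then reaches small loss and perfect held-out accuracy. Without a ridge, this lasts for a window whose length grows with $p$. With a small fixed ridge, it lasts forever.

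## 1 Introduction

A model can fit a table of modular sums long before it predicts the missing entries [1]. This delay is not specific to neural networks. A recursive feature machine [2] alternates kernel regression with an update of the input metric. Mallinar et al. [3] observed that it groks modular arithmetic while its training loss is identically zero. Its success must therefore be decided by something other than the fit.

Tomàs, Mallinar and Belkin [4] proposed that the deciding factor is symmetry. Swapping the operands leaves $a+b$ unchanged, as does shifting them in opposite directions. They report that generalization occurs only when the training set breaks such symmetries. Their Finding 1 states the converse: for a prime modulus, RFM fails only on splits that retain one. Both statements rest on experiments, which leaves a mathematical question.

> *Is breaking the symmetry of the task necessary, or sufficient, for RFM to generalize on modular addition?*

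An answer requires following a nonlinear iteration that reuses one sample at every step. We do so with an idea of Kumar and Sankaranarayanan [5]. To separate feature learning from training loss in a ReLU network, they train on the pairs whose difference is a quadratic residue. Translations then split a ridge refit into Fourier blocks. Dilations identify these blocks and turn an average error bound into a pointwise one. RFM is a sequence of such refits, and we show that on a power-residue split its whole trajectory has a dimension independent of $p$.

**Our Contributions.**

- **Failure without symmetry (Theorem 4.1).** If a line $b=\kappa a$ is held out, RFM has held-out accuracy zero at every iteration, with the quadratic or the Gaussian kernel. The case $\kappa=1$ proves the central observation of [4]. For $\kappa\ne0,\pm1$ the split is asymmetric.
- **Generalization with symmetry (Theorem 4.2).** On a swap-invariant power-residue split, quadratic-kernel RFM started at the identity reaches perfect held-out accuracy. We locate the drop in held-out loss to within a number of iterations independent of $p$.

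Theorem 4.2 is asymptotic, and its permanence statement needs a positive ridge. Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the theorems, and Section 5 describes their limits. The proofs are in Appendices A and B.

## 2 Related Work

**Grokking in kernel machines.** Fixed permutation-equivariant kernels face lower bounds on modular addition [6]. RFM learns block-circulant features [3], but the theory in [3] concerns a predictor that is supplied with such features. The experiments of [4] hold out the diagonal and then remove further pairs, either singly or in mirror pairs. Only single removals restore generalization. We do not dispute these measurements, only their extension to general splits.

**Dynamics of RFM.** Linear RFM is a form of iteratively reweighted least squares [7], and Cheng et al. [8] characterize its trajectory. Zhu et al. [9] analyze a nonlinear reweighting method with fresh samples at each iteration. Cheng et al. ask whether the full nonlinear trajectory can be controlled when one sample is reused. Theorem 4.2 gives such control for one family of problems.

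**Structured splits.** We take three tools from [5]: splits made of multiplicatively invariant difference classes, the Fourier reduction of a refit, and the use of two-transitivity of the affine group. That paper does not analyze RFM. Our comparison vector is an inexact dual certificate, as in matrix completion [10]. The arithmetic inputs are classical [11–15].

## 3 Problem Setup

### 3.1 Task and algorithm

Let $p$ be an odd prime. A pair $(a,b)\in\mathbb F_p^2$ has input $x_{ab}=(\mathbf e_a,\mathbf e_b)\in\mathbb R^{2p}$ and target $\mathbf e_{a+b}\in\mathbb R^p$. The training set $\mathcal T$ has $n$ pairs and target matrix $Y$. All other pairs are held out.

For $M\succeq0$, the quadratic kernel is $K_M(x,x')=(x^\top Mx')^2$. The Gaussian kernel is $\exp(-(x-x')^\top M(x-x')/b_0)$, with bandwidth $b_0>0$. RFM with ridge $\varrho\ge0$ and power $q>0$ starts at $M_0=I$ and iterates

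$$f_t(x)=Y^\top\big(K_{M_t}(\mathcal T,\mathcal T)+\varrho I\big)^{+}K_{M_t}(\mathcal T,x),$$

$$M_{t+1}=\Big(\frac1n\sum_{x\in\mathcal T}\sum_{c\in\mathbb F_p}\nabla f_{t,c}(x)\nabla f_{t,c}(x)^\top\Big)^{q}.$$

Here $+$ denotes the pseudoinverse. The matrix raised to the power $q$ is the average gradient outer product (AGOP). The standard setting of [3, 4] is $\varrho=0$ and $q=1/2$.

### 3.2 Symmetry and held-out error

The symmetry group considered in [4] is the dihedral group generated by $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(a+1,b-1)$. A split is *symmetric* if a nonidentity element of this group preserves it, and *asymmetric* otherwise.

A pair is classified correctly if its true class has the strictly largest score. Its loss is
$$\ell_t(a,b)=\|f_t(x_{ab})-\mathbf e_{a+b}\|^2 .$$
The zero predictor has loss one, and any loss below $1/2$ implies correct classification.

## 4 Main Theoretical Results

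### 4.1 Permanent failure on an asymmetric split

**The split.** We hold out the line $\{(a,\kappa a):a\in\mathbb F_p\}$. A nontrivial shift $(a,b)\mapsto(a+u,b-u)$ preserves it only if $\kappa=-1$. Every reflection changes its slope to $1/\kappa$. The split is therefore asymmetric for $\kappa\ne0,\pm1$.

**Idea of the construction.** The AGOP does not depend on the names of the classes. RFM therefore preserves maps that permute the labels, as well as maps that fix them. A line has a two-transitive group of such maps, which leaves the feature matrix too few degrees of freedom.

**Theorem 4.1 (Held-out line).**

**Parameters.** Let $p\ge5$ be prime. Use either kernel, any $\varrho\ge0$ and any $q>0$.

**Split.** Hold out the line $b=\kappa a$, where $\kappa\ne0,-1$.

The following hold at every iteration $t\ge0$.

1. **Scores.** At each held-out pair, all wrong classes have the same score, and it is at least the score of the true class.
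2. **Accuracy.** Held-out accuracy is zero.

**Interpretation.** Symmetry breaking is not sufficient, even with a training fraction of $1-1/p$ and perfectly balanced operands and classes.

**Proof outline.** Appendix A shows that $M_t$ commutes with a full symmetric group. A held-out prediction then favors the labels seen in its own row and column, and the true label is the only one absent from both.

### 4.2 Delayed generalization on a symmetric split

**The split.** Let $r$ be an odd prime, let $p\equiv1\pmod r$, and let $H\subset\mathbb F_p^\times$ be the subgroup of $r$-th powers. We hold out the pairs with $b-a\in H$, and optionally the diagonal as in [4]. Since $-1\in H$, the split is invariant under the swap. Call $p$ *$r$-flat* if

$$\max_{j\ne0}\Big|\sum_{z\in H}e^{2\pi i jz/p}\Big|\le\sqrt{p/r}\,\log r .\tag{1}$$

**Idea of the construction.** At each frequency, $M_t$ has one weight for the sum of the two operand features and one for their difference. An iteration approximately squares the ratio of these weights. The sums in (1) provide the initial imbalance. They take both signs, so different frequencies select different winners.

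The rule $a+b$ pairs each frequency with itself and remains cheap in the learned kernel. An error that is invisible on the training set must also pair frequencies with opposite winners, and it becomes expensive.

**Theorem 4.2 (Power-residue split).**

**Parameters.** Let $r$ be a sufficiently large prime. Among primes $p\equiv1\pmod r$, the $r$-flat ones have lower relative density at least $1-1/r$. Let $p\ge p_0(r)$ be $r$-flat. Use the quadratic kernel, $q=1/2$ and $0\le\varrho\le r^{-1/4}$.

**Split.** Hold out the pairs with $b-a\in E$, where $E=H$ or $E=H\cup\{0\}$.

There are times
$$t_0=\frac{\log p}{2\log(2-1/r)}+O_r(1),\qquad t_1=t_0+\lceil20\log\log r\rceil$$
such that every pair with $b-a\in H$ satisfies the following.

1. **Plateau.** For $0\le t\le t_0$, $\ |\ell_t(a,b)-1|\le1/\log r$.
2. **Recovery.** For $t_1\le t\le t_1+\frac12\log\log p$, the pair is classified correctly and
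$$\ell_t(a,b)\le r^{-1/6}.$$
3. **Permanence.** If $\varrho\ge1/r$, conclusion 2 holds for every $t\ge t_1$.

**Interpretation.** For $E=H$, held-out accuracy reaches one although every held-out pair has its mirror held out too. Conclusions 1 and 2 cover the standard ridgeless algorithm, whose training loss is zero throughout. Conclusion 3 covers every sufficiently small ridge, by taking a prime $r\in[1/\varrho,2/\varrho]$.

**Proof outline.** Appendix B reduces RFM to an exact recursion on weights indexed by the cosets of $H$. A linear phase amplifies the sums in (1), and a short nonlinear phase selects the winners. A certificate supported on opposite winners then bounds the held-out error. The same bound keeps those winners from changing.

## 5 Discussion

Breaking the dihedral symmetry is neither necessary nor sufficient for RFM to generalize. Two other properties matter in our examples. Label-permuting symmetries restrict the features that RFM can reach. Within that restriction, the spectrum of the split determines which features it selects. A held-out diagonal pushes all frequencies the same way, whereas power residues push them in both directions.

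Theorem 4.2 has limits. Its thresholds are not calibrated, and it does not cover quadratic residues or the Gaussian kernel. We have not proved permanence for $\varrho=0$, because our estimates lose control once the losing weights become polynomially small in $p$. We also do not classify all splits.

**AI use statement.** This paper was written by a language model. The proofs have not been machine-checked, and no experiments were run.

## Appendix A. The held-out line theorem

Write $a=i$ and $b=\kappa j$. This permutes input coordinates and does not change the predictions. The training set becomes $\{(i,j):i\ne j\}$, with labels $i+\kappa j$. It is preserved by $\mathfrak G=S_p\times\mathbb Z_2$, acting by simultaneous permutations of $i,j$ and by their exchange.

### A.1 Claim I: every $M_t$ commutes with $\mathfrak G$

This holds for $M_0$. Suppose it holds for $M_t$. The AGOP is then a linear, $\mathfrak G$-equivariant function $\mathcal A$ of the label Gram matrix $YY^\top$.

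Applying an invertible affine map to both $i$ and $j$ permutes the labels, so it fixes $YY^\top$. The affine group is two-transitive. Each of the four $p\times p$ blocks of the AGOP is therefore a combination of $I$ and $\mathbf 1\mathbf 1^\top$. Hence the AGOP commutes with $S_p$ and equals $\mathcal A(Z)$, where $Z$ is the $S_p$-average of $YY^\top$.

The entry of $Z$ at $((i,j),(i',j'))$ depends only on the pattern of equalities among the four indices. The exchange moves only four patterns.

- It interchanges "only $i=i'$" and "only $j=j'$". Both have entry zero, because labels are distinct within a row or column.
- It interchanges "only $i=j'$" and "only $j=i'$". These have equal entries, because $Z$ is symmetric.

Thus $Z$ is $\mathfrak G$-invariant, and so are the AGOP and its power $M_{t+1}$.

### A.2 Claim II: the true class has the lowest score

Fix the held-out input $x$ with indices $(i,i)$. For a training input $x'$, let $v(x')=1$ if one of its indices is $i$, and let $v(x')=0$ otherwise. By Claim I, $M_t$ has an eigenvalue $\mu\ge0$ on $\{(u,u):u\perp\mathbf 1\}$ and an eigenvalue $\mu_0\ge0$ on $(\mathbf 1,\mathbf 1)$. Therefore
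$$x^\top M_tx'=\mu\,(v(x')-2/p)+2\mu_0/p .$$

It follows that $K_{M_t}(\mathcal T,x)=c_0\mathbf 1+c_1v$ with $c_1\ge0$. For the quadratic kernel, $c_1=\mu^2(1-4/p)+4\mu\mu_0/p$. For the Gaussian kernel, use that $x'^\top M_tx'$ is constant on $\mathcal T$.

The group $\mathfrak G$ is transitive on $\mathcal T$, and the orbits of the stabilizer of $i$ are the two level sets of $v$. Hence $\mathbf 1$ and $v-(2/p)\mathbf 1$ are eigenvectors of the positive semidefinite training kernel. This gives $f_t(x)=Y^\top(c_0'\mathbf 1+c_1'v)$ with $c_1'\ge0$.

Since $\kappa\ne-1$, every class has $p-1$ training pairs. Each wrong class has two with $v=1$, and the true class has none. Each wrong score thus exceeds the true score by $2c_1'\ge0$. ∎

## Appendix B. The power-residue theorem

### B.1 Conventions and arithmetic estimates

Put $L=\log r$ and $\tau=\varrho/4$. Constants in $O(\cdot)$ and $\lesssim$ are absolute. The symbols $O_r(\cdot)$ and $o(1)$ refer to $p\to\infty$ with $r$ fixed. They are uniform in the ridge and the iteration. We write $\operatorname{avg}$ for an average over $\mathbb F_p$.

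Let $\mathrm e(u)=e^{2\pi iu/p}$, $\mathrm c(u)=\cos(2\pi u/p)$ and $\hat h(s)=p^{-1}\sum_zh(z)\mathrm e(-sz)$. With the Euclidean norm, $\|\hat h\|^2=\operatorname{avg}|h|^2$. Let $\delta_s$ be the unit vector at $s$, and let $\mathsf P$ be the orthogonal projector $\hat h\mapsto\widehat{h1_E}$.

A *coset function* is constant on each coset of $H$ in $\mathbb F_p^\times$. Its mean over the cosets is written $\langle\cdot\rangle$. Put $\epsilon=|E|/p=1/r+O(1/p)$ and $\eta=\widehat{1_E}$. Then $\eta$ is a real, even coset function, and
$$\mathsf P\delta_0=\eta,\qquad \eta_0=\|\eta\|^2=\epsilon,\qquad\langle\eta\rangle=O(1/p).$$
Gauss sums give $\eta_s=O(p^{-1/2})$ for $s\ne0$. The diagonal entries of $\mathsf P$ equal $\epsilon$, so
$$|y_s|^2\le\epsilon\|y\|^2\qquad\text{whenever }\mathsf Py=y.\tag{2}$$
For cosets $C_1,C_2$ and $s_1\ne s_2$, the bound for Jacobi sums [11, Ch. 8] gives
$$\#\{s:s-s_1\in C_1,\ s-s_2\in C_2\}=p/r^2+O(\sqrt p).\tag{3}$$

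**Lemma B.1 (Most primes are flat).** For large $r$, the primes $p\equiv1\pmod r$ that violate (1) have upper relative density at most $1/r$.

*Proof.* Let $\chi$ be a character of order $r$, and let $\mathfrak g$ denote the Gauss sum. The sum in (1) equals $\sqrt{p/r}\,Z_j-1/r$, where
$$Z_j=(rp)^{-1/2}\sum_{a\in\mathbb F_r^\times}\bar\chi^{a}(j)\,\mathfrak g(\chi^a)$$
is real. For an integer $m\ge1$, orthogonality gives
$$\langle Z^{2m}\rangle=r^{-m}\sum_{\substack{a_1,\dots,a_{2m}\in\mathbb F_r^\times\\ a_1+\dots+a_{2m}=0}}p^{-m}\prod_i\mathfrak g(\chi^{a_i}).$$

We use two classical facts.

- Take $\chi$ to be the power residue symbol of a prime ideal of $\mathbb Q(e^{2\pi i/r})$. Each summand is then the value of a unitary Hecke character at that ideal. Its infinity type is trivial only if $\sum_i(\{ua_i/r\}-\tfrac12)=0$ for all $u\in\mathbb F_r^\times$, where braces denote fractional parts [12].
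- A unitary Hecke character with nontrivial infinity type has limiting mean zero over prime ideals ordered by norm [13, Ch. XV].

Ideals of degree greater than one have density zero, and each $p\equiv1\pmod r$ lies below exactly $r-1$ ideals. So only tuples of trivial type contribute to the limiting mean over $p$.

For such a tuple, multiply the condition by an odd Dirichlet character $\psi(u)$ modulo $r$ and sum over $u$. The generalized Bernoulli number $B_{1,\psi}$ is nonzero, so $\sum_i\bar\psi(a_i)=0$ for every odd $\psi$. The multiset $\{a_i\}$ is therefore invariant under negation. (This is the standard argument for Fermat varieties of prime degree.) There are at most $(2m)^mr^m$ such tuples.

Consequently $\max_jZ_j^{2m}\le r\langle Z^{2m}\rangle$ has upper limiting mean at most $r(2m)^m$. By Markov's inequality, the primes with $\max_j|Z_j|>L/2$ have upper density at most $r(8m/L^2)^m$. For $m=\lceil L\rceil$ and large $r$, this is at most $1/r$. ∎

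**Lemma B.2 (Mixing).** Let $\phi,\psi$ be coset functions with values in $[0,1]$ that vanish at zero. Put $v_k(s)=\phi(k+s)\psi(k-s)-\langle\phi\rangle\langle\psi\rangle$. Then, with entrywise products,
$$\operatorname{avg}_k\|\mathsf P(\eta v_k)\|^2\lesssim r^{-2}.$$

*Proof.* Center $\phi$ and $\psi$ on $\mathbb F_p^\times$ to obtain $\phi^\circ$ and $\psi^\circ$, which still vanish at zero. The case $k=0$ and the entries $s=\pm k$ contribute $o(1)$. It remains to treat $\phi^\circ(k+s)$, $\psi^\circ(k-s)$ and their product.

*One factor.* Write $\phi^\circ(s)=\sum_{u\ne0}c_u\mathrm e(-us)$, where $\sum|c_u|^2\le1$. Then $\eta_s\phi^\circ(k+s)$ is the transform of $z\mapsto\sum_uc_u\mathrm e(-uk)1_E(z-u)$. Its mean squared projection is
$$p^{-1}\sum_{u\ne0}|c_u|^2\,|E\cap(E+u)|\le r^{-2}+o(1),$$
by (3). The same holds for $\psi^\circ$.

*Two factors.* Fix $k\ne0$ and let $y_s=\eta_s\phi^\circ(k+s)\psi^\circ(k-s)$. Discard the entry $y_0=O(1/r)$. Up to $o(1)$ in norm, $y$ is then a combination, with coefficients $O_r(1)$, of the functions $p^{-1/2}F$, where
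$$F(s)=\chi_1(s)\chi_2(s+k)\chi_3(s-k)$$
and each $\chi_i$ has order $r$. Put $T_F(z)=p^{-1/2}\sum_sF(s)\mathrm e(sz)$. Weil's bound gives $T_F=O(1)$. We claim that for any two such functions and any $\chi$ of order $r$,
$$\operatorname{avg}_z\,\chi(z)T_F(z)\overline{T_{F'}(z)}=O(p^{-1/2}).\tag{4}$$

We use two consequences of Deligne's work ([14, Ch. 8], [15]).

- The Fourier transform of a geometrically irreducible middle-extension sheaf $\mathcal F$, pure of weight zero and not of Artin–Schreier type, is again such a sheaf after normalization. Its conductor is bounded in terms of that of $\mathcal F$. Its stalk at $z$ is $H^1_c(\mathbb A^1,\mathcal F\otimes\mathcal L_{\mathrm e(sz)})$.
- Two geometrically irreducible sheaves of weight zero and bounded conductor that are not geometrically isomorphic have trace functions with correlation $O(p^{-1/2})$.

The sheaf of $F$ is tame of rank one, with three finite singular points. By the Euler–Poincaré formula, its transform has stalks of dimension three at $z\ne0$ and two at $z=0$. Inertia at zero therefore fixes a plane in a three-dimensional space. After twisting by $\chi$, the fixed space meets this plane trivially, so it has dimension at most one. The twist is thus not isomorphic to the transform for $F'$, which proves (4).

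Away from zero, $1_E=r^{-1}\sum_{\chi^r=1}\chi$. Hence (4) gives $\|\mathsf Py\|^2=r^{-1}\|y\|^2+o(1)\lesssim r^{-2}$. ∎

### B.2 Claim I: an exact recursion and its one-step estimates

Let $\varphi_j^\pm=(2p)^{-1/2}\big((\mathrm e(ja))_a,\pm(\mathrm e(jb))_b\big)$. These vectors form an orthonormal basis of $\mathbb C^{2p}$. A *state* is a matrix
$$M=2\sum_{j,\pm}w_j^\pm\,\varphi_j^\pm(\varphi_j^\pm)^*,$$
where $w^\pm$ are coset functions, positive for $j\ne0$ and nonnegative at zero. The initial state has all weights equal to $1/2$. A prime marks a quantity at the next iteration.

Put $\sigma_0=1$ and $\sigma_j=-\eta_j/(1-\epsilon)$ for $j\ne0$. For a target frequency $k$, define $A_s^\pm=w^\pm_{k+s}w^\pm_{k-s}$, $\lambda_s=A_s^++A_s^-+\tau$, and
$$Q_k(\alpha)=\sum_s\big[A_s^+(\alpha_s+\alpha_k)^2+A_s^-(\alpha_s-\alpha_k)^2+\tau\alpha_s^2\big].$$
This form is positive definite on real even vectors. Let $\alpha^k$ minimize $Q_k(\alpha)-2\alpha_0$ over such vectors with $\mathsf P\alpha=0$, and set
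$$W^\pm_{k+s,k-s}=A_s^\pm(\alpha^k_s\pm\alpha^k_k).$$

**Lemma B.3 (Reduction).** The next feature matrix is diagonal in the same basis, with weights
$$(w_i^{\pm\prime})^2=\sum_j(W^\pm_{ij})^2(1\pm\sigma_j),\tag{5}$$
and these are coset functions. There are functions $h_k$ supported on $E$ such that
$$\hat h_k(s)=W^+_{k+s,k-s}+W^-_{k+s,k-s}+\tau\alpha_s^k-\delta_0(s)\qquad(s\ne\pm k).\tag{6}$$
Every pair with $b-a\in H$ satisfies
$$\ell(a,b)\le2r\operatorname{avg}_k\|\hat h_k\|^2,\qquad\|f(x_{ab})\|^2\le2r\operatorname{avg}_k\|\hat h_k+\eta\|^2.\tag{7}$$

*Proof.* The kernel matrix is invertible. Indeed, $M$ is positive definite on vectors whose two halves are centered, and quadratic forms in the centered inputs span all functions on the grid.

Write $x_j^\pm=(\varphi_j^\pm)^\top x$ and $z=b-a$. On the grid,
$$x^\pm_{k+s}x^\pm_{k-s}=p^{-1}\mathrm e(k(a+b))\,\big(\mathrm c(kz)\pm\mathrm c(sz)\big).\tag{8}$$
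The function $F_k=\sum_c\mathrm e(kc)f_c$ is the kernel fit to $\mathrm e(k(a+b))$. Let $\check\alpha$ be the inverse transform of $\alpha^k$, which vanishes on $E$. Consider the kernel coefficients $\frac14\mathrm e(k(a+b))\check\alpha(z)$.

Expand the kernel in the products $x_i^\pm x_j^\pm$. Summing over translations removes all terms with $i+j\ne2k$. Summing over the swap removes the mixed products $x_i^+x_j^-$. By (8), the resulting function on $\mathbb R^{2p}$ is
$$p\sum_{i+j=2k}\big(W^+_{ij}x_i^+x_j^+-W^-_{ij}x_i^-x_j^-\big).\tag{9}$$
On the grid it equals $\mathrm e(k(a+b))\Phi_k(z)$, where
$$\Phi_k(z)=\sum_{s,\pm}W^\pm_{k+s,k-s}\big(\mathrm c(sz)\pm\mathrm c(kz)\big).$$
The optimality condition for $\alpha^k$ says that $h_k=\Phi_k+\tau\check\alpha-1$ vanishes off $E$. This is exactly the kernel regression equation. Hence (9) equals $F_k$, and (6) follows.

The coordinates $x_j^\pm$ are orthogonal over $\mathcal T$, with mean squares $(1\pm\sigma_j)/p$. Also $\sum_c\nabla f_c\nabla f_c^\top=\operatorname{avg}_k\nabla F_k\nabla F_k^*$. Differentiating (9) shows that the AGOP is diagonal, with entries four times the right side of (5).

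Finally, uniqueness gives $\alpha^{gk}_{gs}=\alpha^k_s$ and $h_{gk}(z)=h_k(gz)$ for $g\in H$. The new weights are therefore coset functions. Moreover $\ell(a,b)=\operatorname{avg}_kh_k(z)^2$ and $\|f(x_{ab})\|^2=\operatorname{avg}_k(1+h_k(z))^2$ are constant over $z\in H$. Averaging over $H$ gives (7). ∎

Put $\Lambda_j=(w_j^+)^2+(w_j^-)^2+\tau$, so that $\lambda_s\le(\Lambda_{k+s}+\Lambda_{k-s})/2$. A state is *admissible*, with parameters $1\le B\le r^{1/3}$ and $\Gamma\ge\sqrt p$, if
$$\Lambda_j\le B\ \ \text{for all }j,\qquad\Lambda_j\ge\tfrac14\ \ \text{for }j\ne0,\qquad Q_k(\alpha)\ge\Gamma\alpha_k^2\ \ \text{for all }k,\alpha.$$
Let $w_{\min}=\min_{j\ne0,\pm}w_j^\pm$. Given the second condition, the third holds with either choice
$$\Gamma=p\,w_{\min}^2\qquad\text{or}\qquad\Gamma=\tau p/10.\tag{10}$$
The first choice follows by summing over $s\ne\pm k$. For the second, some fixed sign has weight at least $1/3$ on at least half of the cosets. By (3), or directly when $k=0$, this sign has $A_s\ge1/9\ge\tau$ for at least $(1/4-o(1))p$ values of $s$. Each contributes at least $\tau\alpha_k^2/2$.

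We will also need to remove the $k$-th entry of an even vector $\beta$, for $k\ne0$. The vector $\zeta=(I-\mathsf P)(\delta_k+\delta_{-k})$ has $\|\zeta\|\le\sqrt2$ and $\zeta_k\ge1/2$. Thus $\beta^\circ=\beta-\beta_k\zeta/\zeta_k$ satisfies
$$\mathsf P\beta^\circ=\mathsf P\beta,\qquad\beta^\circ_k=0,\qquad\|\beta^\circ-\beta\|\le3|\beta_k|.\tag{11}$$

Define $\tilde\alpha^0=\alpha^0$ and $\tilde\alpha^k=\alpha^k-\delta_0/\Lambda_k$ for $k\ne0$. Let $\mathcal E_k=Q_k(\tilde\alpha^k)$ and $\mathcal E=\operatorname{avg}_k\mathcal E_k$.

**Lemma B.4 (Energy).** An admissible state has the following properties.

(a) $\mathcal E_0\le1/\Gamma$. For $k\ne0$ and every real even $\beta$ with $\mathsf P\beta=\eta$,
$$\mathcal E_k\lesssim\sum_s\lambda_s\beta_s^2+B\beta_k^2+1/\Gamma .$$
In particular, $\mathcal E_k\lesssim B/r$ and $\mathcal E\lesssim r^{-1}\operatorname{avg}_j\Lambda_j$.

(b) $\|\hat h_k\|^2\le2B\mathcal E_k$. Hence $\ell(a,b)\le4rB\mathcal E$ for $b-a\in H$.

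(c) For $i\ne0$, $\ |w_i^{\pm\prime}-(w_i^\pm)^2/\Lambda_i|\le\nu_i$, where $\nu$ is a coset function with $\sum_{\text{cosets}}\nu^2\lesssim rB\mathcal E+o(1)$. Hence $\Lambda_i'\le2+\tau+4\nu_i^2$.

(d) For $i\ne0$, $\ w_i^{\pm\prime}\ge0.9\,(w_i^\pm)^2/\Lambda_i$. Hence the next matrix is a state and $\Lambda_i'\ge1/4$.

(e) $w_0^{-\prime}=0$ and $w_0^{+\prime}\lesssim w_0^+\sqrt{Bp\,\mathcal E/\Gamma}$.

*Proof.* (a) For $k=0$, optimality gives $\mathcal E_0=\alpha^0_0\le\sqrt{\mathcal E_0/\Gamma}$.

For $k\ne0$, expand the objective around $\delta_0/\Lambda_k$. This shows that $\tilde\alpha^k$ minimizes $Q_k(\xi)+2c\,\xi_k$ subject to $\mathsf P\xi=-\eta/\Lambda_k$, where $c=(A_0^+-A_0^-)/\Lambda_k\in[-1,1]$. Comparison with $\xi=-\beta^\circ/\Lambda_k$ gives
$$\mathcal E_k-2\sqrt{\mathcal E_k/\Gamma}\le16\sum_s\lambda_s(\beta^\circ_s)^2 .$$
Now apply (11). The last two claims use $\beta=\eta$.

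(b) Define $\tilde W$ from $\tilde\alpha$ as $W$ is defined from $\alpha$. The right side of (6) equals $\tilde W^++\tilde W^-+\tau\tilde\alpha_s^k$. By Cauchy–Schwarz, its square is at most $\lambda_s$ times the $s$-th summand of $\mathcal E_k$. By (2), the two omitted entries carry at most a fraction $2\epsilon$ of $\|\hat h_k\|^2$.

(c) We have $W^\pm_{ij}=\tilde W^\pm_{ij}+1_{i=j\ne0}\,(w_i^\pm)^2/\Lambda_i$ and $\sum_{i,j,\pm}(\tilde W_{ij}^\pm)^2\le Bp\,\mathcal E$. Apply the triangle inequality in (5), with
$$\nu_i=|\sigma_i|+\Big(2\sum_{j,\pm}(\tilde W_{ij}^\pm)^2\Big)^{1/2}.$$
Each coset contains $(p-1)/r$ rows with the same value of $\nu$.

(d) The summand $s=0$ gives $\mathcal E_i\ge\Lambda_i(|\tilde\alpha_0^i|-|\tilde\alpha_i^i|)_+^2$. Also $|\tilde\alpha_i^i|\le\sqrt{\mathcal E_i/\Gamma}=o(1)$. Thus $\Lambda_i|\tilde\alpha_0^i\pm\tilde\alpha_i^i|\lesssim B/\sqrt r\le r^{-1/6}$. Keep only the term $j=i$ in (5). It follows that $w_i^{+\prime}+w_i^{-\prime}\ge0.8$, so $\Lambda_i'\ge1/4$.

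(e) We have $W^-_{0,2k}=0$ and $W^+_{0,2k}=2w_0^+w^+_{2k}\alpha_k^k$, with $(\alpha_k^k)^2\le\mathcal E_k/\Gamma$. ∎

**Lemma B.5 (A step near the identity).** Suppose that $w_j^\pm=\bar w\,e^{v_j\pm u_j}$ for $j\ne0$, with $\bar w\in[0.4,0.6]$ and $w_0^\pm\le1/2$. Let
$$d=\|u\|_\infty+\|v\|_\infty+C_rp^{-1/2},$$
where $C_r$ is a sufficiently large constant, and assume $d\le1/L$. Then the next state has the same form, with $\bar w'\in[0.4,0.6]$, $\|v'\|_\infty\le d/4$, $w_0^{\pm\prime}\le w_0^\pm/2$, and
$$u_i'=(2-\epsilon)u_i+\epsilon\langle u\rangle+\tfrac{1-\epsilon}2\,\sigma_i+O(d^2).\tag{12}$$
Moreover $\|f(x_{ab})\|\lesssim d$ for $b-a\in H$.

*Proof.* The state is admissible with $B=1$ and $\Gamma\gtrsim p$. Lemma B.4(a,e) gives the claim on $w_0$. Also $Q_k(\xi)\gtrsim\|\xi\|^2+p\xi_k^2$, and in particular $\|\alpha^0\|^2\lesssim1/p$.

*Step 1: the coefficients.* For $k\ne0$, put $\xi=\alpha^k-(\delta_0-\eta^\circ)/\Lambda_k$, with $\eta^\circ$ from (11). Then $\mathsf P\xi=0$, and optimality gives
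$$\Lambda_kQ_k(\xi)=-(A_0^+-A_0^-)\xi_k+\sum_s\eta_s^\circ\big[\lambda_s\xi_s+(A_s^+-A_s^-)\xi_k\big].$$
For $s\ne\pm k$, we have $\lambda_s=\Lambda_k+O(d)$ and $A_s^+-A_s^-=O(d)$. Moreover $\sum_s\eta_s\xi_s=0$. The right side is therefore $O(d/\sqrt r)\,(\|\xi\|+\sqrt p\,|\xi_k|)$. Writing $\xi^k=\alpha^k-(\delta_0-\eta)/\Lambda_k$, we obtain
$$\|\xi^k\|+\sqrt p\,|\alpha_k^k|\lesssim d/\sqrt r.\tag{13}$$
By (6) and (2), $\|\hat h_k+\eta\|\lesssim d/\sqrt r$. Lemma B.4(b) bounds the term $k=0$, so (7) gives the claim on $f$.

*Step 2: one row of the update.* Fix $i\ne0$. For $j\ne0,-i$, let $k=(i+j)/2$ and $s=(i-j)/2$, and put
$$X_j=\Lambda_i\alpha_s^k,\qquad X_j^*=\delta_0(s)-\eta_s,\qquad V_j=\Lambda_i\alpha_k^k .$$
The two excluded values of $j$ contribute $O(1/p)$ to (5). Hence $w_i^{\pm\prime}=(\bar w\,w_i^\pm/\Lambda_i)\sqrt{\Sigma^\pm}$, where
$$\Sigma^\pm=\sum_j\big(1+2v_j\pm(2u_j+\sigma_j)+O(d^2)\big)(X_j\pm V_j)^2+O(1/p).$$

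By (13), $\|V\|\lesssim d/\sqrt r$ and $|X_i-X_i^*|\lesssim d/\sqrt r$. The row sum $\sum_j(\xi_s^k)^2$ is constant on the coset of $i$, and the total over all rows is $O(pd^2/r)$. So this row sum is $O(d^2)$. Since $\Lambda_i/\Lambda_k=1+O(d)$, we get $\|X-X^*\|\lesssim d$. Using $\sum_{j\ne i}(X_j^*)^2\le\epsilon$, this gives
$$\sum_j|X_j^2-(X_j^*)^2|\lesssim d/\sqrt r+d^2.$$

Next, $V_j$ is a coset function of $k$ of size $O(d/\sqrt p)$, and $s=i-k$. By (3) and $\langle\eta\rangle=O(1/p)$, we have $\sum_jX_j^*V_j=O_r(d/\sqrt p)$. Thus $\sum_jX_jV_j=O(d^2)$. For any coset function $\phi$, (3) also gives
$$\sum_j(X_j^*)^2\phi_j=(1-\epsilon)\big[(1-\epsilon)\phi_i+\epsilon\langle\phi\rangle\big]+O_r(p^{-1/2})\|\phi\|_\infty .$$

*Step 3: the new weights.* Since $\langle\sigma\rangle=O(1/p)$, these estimates yield
$$\log\Sigma^\pm=\log(1-\epsilon)+\theta_i\pm\big[(1-\epsilon)(2u_i+\sigma_i)+2\epsilon\langle u\rangle\big]+O(d^2),$$
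where $\theta_i=2v_i+O(d/\sqrt r+d^2)$ does not depend on the sign. As $u_i'=u_i+\frac14\log(\Sigma^+/\Sigma^-)$, this proves (12).

Finally, $\Lambda_i=2\bar w^2e^{2v_i}\cosh(2u_i)+\tau$. Therefore
$$\sqrt{w_i^{+\prime}w_i^{-\prime}}=\bar w'\exp\!\big(O((\tau+r^{-1/2}+d)\,d)\big),\qquad\bar w'=\frac{\sqrt{1-\epsilon}\;\bar w^2}{2\bar w^2+\tau}.$$
This proves the remaining claims for large $r$. ∎

### B.3 Claim II: selection of opposite winners

**Linear phase.** Put $S=\max_{j\ne0}|\sigma_j|$, $\gamma=2-\epsilon$ and $D_t=\gamma^tS$. Let $t_0$ be the last time with $D_t\le L^{-3}$. Parseval's identity and (1) give $S\asymp_rp^{-1/2}$, so $t_0$ has the stated size.

We show by induction that $d_t\le2D_t+2C_rp^{-1/2}$ for $t\le t_0$. Put $R_t=u_t-(\gamma^t-1)\sigma/2$, so that $R_0=0$. While the bound holds, (12) gives
$$\|R_{t+1}\|_\infty\le2\|R_t\|_\infty+O(D_t^2)+O_r(1/p).$$
Since $\gamma^2>3$ and $\gamma^{3/2}>2$, summation gives
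$$\|R_t\|_\infty\le O(D_t^2)+O_r(2^t/p)\le\big(O(L^{-3})+O_r(p^{-1/4})\big)D_t.\tag{14}$$
Thus $\|u_{t+1}\|_\infty\le D_{t+1}$. Together with $\|v_{t+1}\|_\infty\le d_t/4$, this closes the induction.

Lemma B.5 now gives $\|f_t(x_{ab})\|\lesssim L^{-3}$ for $t\le t_0$, which proves conclusion 1. It also gives $w_0^+\le2^{-t_0}\le p^{-1/3}$ at time $t_0$.

By (1) and Parseval's identity, $\langle\sigma^2\rangle\ge S^2/(2L^2)$. Since $\langle\sigma\rangle=o(S)$, the positive and negative parts of $\sigma$ each have mean at least $S/(5L^2)$. Each of the sets
$$I_\pm=\{j\ne0:\pm\sigma_j\ge S/(10L^2)\}$$
therefore contains at least $r/(10L^2)$ cosets. By (14) and $D_{t_0}\ge L^{-3}/2$, at time $t_0$ we have
$$\pm u_j\ge L^{-6}\qquad(j\in I_\pm).\tag{15}$$

**Admissibility on a finite window.** Put $N=\lceil20\log L\rceil$, so that $t_1=t_0+N$. Suppose that the states at times $t_0,\dots,t_0+m-1$ are admissible, where $m\le N+\frac12\log\log p$.

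Lemma B.4(d) gives $w_{\min}'\ge w_{\min}^2/r$. Hence $w_{\min}\ge\exp(-O_r(\sqrt{\log p}))$ through time $t_0+m$, and (10) allows $\Gamma=p^{1-o(1)}$. By Lemma B.4(e), each step multiplies $w_0^+$ by $O_r(1/w_{\min})$, so $w_0^+\le p^{-1/3+o(1)}$. To prove admissibility at time $t_0+m$, it thus suffices to bound $\Lambda_j$ from above for $j\ne0$.

**Nonlinear phase.** At time $t_0$ we may take $B=1$. If $\operatorname{avg}_j\Lambda_j\le3$, Lemma B.4(a,c) gives $\sum_{\text{cosets}}\nu^2\lesssim B$. The next state then has
$$\max_j\Lambda_j'\lesssim B,\qquad\operatorname{avg}_j\Lambda_j'\le2+\tau+O(B/r).$$
By induction, all states up to $t_1$ have $\operatorname{avg}_j\Lambda_j\le3$ and are admissible with a common bound $B_1=e^{O(N)}=L^{O(1)}$. We take $B_1\ge3$.

At most $L^{O(1)}r^{2/3}$ cosets have $\nu>r^{-1/3}$ during one of these $N$ steps. Remove them from $I_\pm$ to obtain sets $J_\pm$. Their densities $\vartheta_\pm=\langle1_{J_\pm}\rangle$ are at least $1/(20L^2)$.

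For $j\in J_\pm$, let $\omega=w_j^\mp/w_j^\pm$. While $\omega\le1$, we have $(w_j^\pm)^2/\Lambda_j\ge0.4$, and Lemma B.4(c) gives $\omega'\le\omega^2+6r^{-1/3}$. For large $r$, it follows that
$$\omega\le e^{-2L^{-6}}\quad\Longrightarrow\quad\omega'\le\max(\omega^{3/2},r^{-1/5}).$$
By (15) and $(3/2)^N\ge L^8$, we have $\omega\le r^{-1/5}$ at time $t_1$.

Define the losing weights by $\mu_j=w_j^\mp$ on $J_\pm$ and $\mu_j=0$ elsewhere. The winning weights on $J_\pm$ are at most $1+r^{-1/3}$. Hence the state at $t_1$ satisfies
$$\max_j\Lambda_j\le B_1,\qquad\max_j\mu_j\le\tfrac18,\qquad\langle\mu\rangle\le2r^{-1/5}.\tag{16}$$

### B.4 Assembly: recovery and permanence

Consider an admissible state that satisfies (16). For $k\ne0$, define
$$m_k(s)=\frac{1_{J_+}(k+s)1_{J_-}(k-s)+1_{J_-}(k+s)1_{J_+}(k-s)}{2\vartheta_+\vartheta_-},$$
$$y^k=\mathsf P\big(\eta(m_k-1)\big),\qquad\beta=\eta m_k-y^k .$$The vector $\beta$ is real and even, with $\mathsf P\beta=\eta$. Since $m_k(k)=0$, we have $|\beta_k|\le\|y^k\|$.

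Now $m_k\lesssim L^4$, and Lemma B.2 gives $\operatorname{avg}_k\|y^k\|^2\le L^{O(1)}r^{-2}$. On the support of $m_k$, each of $A_s^+$ and $A_s^-$ contains a losing weight. There,
$$\lambda_s\le\sqrt{B_1}\,(\mu_{k+s}+\mu_{k-s})+\tau .$$
Apply Lemma B.4(a), average over $k$ and use $\|\eta\|^2=\epsilon$. This yields
$$\mathcal E\le L^{O(1)}\Big(\frac{\langle\mu\rangle+\tau}{r}+\frac1{r^2}\Big)+o(1)\le L^{O(1)}r^{-6/5}.\tag{17}$$
By Lemma B.4(b), every pair with $b-a\in H$ has loss at most $L^{O(1)}r^{-1/5}\le r^{-1/6}<1/2$.

We next check that (16) is preserved. By (17) and Lemma B.4(c), $\max\nu\le1/16$ and $\langle\nu\rangle\le L^{O(1)}r^{-3/5}$. Hence $\Lambda_j'\le3$ for $j\ne0$, and
$$\mu_j'\le4\mu_j^2+\nu_j\le\mu_j/2+\nu_j .$$
Both bounds on $\mu$ therefore persist. The admissibility argument of Section B.3 lets us repeat this step through time $t_1+\frac12\log\log p$, which proves conclusion 2.

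Finally, suppose that $\varrho\ge1/r$. From time $t_1$ on, use $\Gamma=\tau p/10$ in (10). By Lemma B.4(e) and (17),
$$(w_0^{+\prime})^2\lesssim(w_0^+)^2\,B_1\mathcal E/\tau\le L^{O(1)}r^{-1/5}(w_0^+)^2,$$
so the weight at zero never increases. Lemma B.4(d) keeps $\Lambda_j\ge1/4$ for $j\ne0$. Admissibility and (16) thus hold at every later time, which proves conclusion 3. The density statement is Lemma B.1. ∎
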